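# A Short Proof of Exact Recovery for Robust PCA via Leverage Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani and Li gave a condition under which Leverage Scores separate random inliers from random outliers and recover the inlier subspace exactly. Their proof passes through the optimization problem of Innovation Search and a matrix Bernstein bound. We give a short, self-contained proof that needs neither. One semidefinite inequality controls all the scores, and the required concentration follows from the differential inequality $f''\le f'$. The condition printed by Rahmani and Li omits a term that their argument needs, and we show that the printed theorem is false in general. Our theorem covers all parameter values, with a smaller correction term and a smaller failure probability than their argument gives. It yields the printed theorem unchanged when the outliers are numerous, when they are far from the subspace, or when the ambient dimension is large.

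## I. Introduction

A few corrupted data points can move the subspace computed by Principal Component Analysis (PCA) far from the correct one. In the column-wise model of robust PCA, the data matrix is, up to the order of its columns,
$$
D=[\,B\ \ A\,]\in\mathbb R^{M_1\times M_2}.
$$
The $n_i$ columns of $A$, called inliers, belong to an unknown subspace $\mathcal U$ of dimension $r$, where $1\le r<M_1$. The $n_o\ge1$ columns of $B$, called outliers, lie outside it. The task is to find $\mathcal U$.

Rahmani and Li [1] studied the method that keeps the columns with the smallest Leverage Scores. Their main guarantee [1, Theorem 3] treats uniformly distributed inliers and outliers, and it allows the outliers to outnumber the inliers. That theorem is the subject of this paper. We do not treat its variants for structured or noisy data.

### A. Summary of Contributions

- The guarantee is proved from first principles. The tools are the spectral theorem, the product rule, and the inequalities of Hölder and Markov.
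- The result is stronger than what the argument of [1] establishes. It also covers rank-deficient data and $r\le2$, which the auxiliary steps in [1] exclude.
- A counterexample shows that the printed condition cannot be kept for all parameter values. We give explicit ranges in which it can be kept.

### B. Notation

The $i$-th column of $D$ is $d_i$, and all columns have unit Euclidean norm. We write $D=U'\Sigma V$ for the compact singular value decomposition, with $\Sigma$ invertible, and $v_i$ for the $i$-th column of $V$. The Leverage Score of $d_i$ is $\|v_i\|^2$. We set $H=DD^T$. The orthogonal projections onto $\mathcal U$ and $\mathcal U^\perp$ are $P$ and $Q$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Finally,
$$
\psi=\max_{1\le j\le n_o}\|Qb_j\|^{-2}\ \ge 1,
$$
where $b_j$ is the $j$-th outlier. Thus $\psi$ is large when some outlier is close to $\mathcal U$.

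## II. Related Work

Approaches to robust PCA include robust covariance estimation, convex relaxation, and scoring of individual points. The survey [4] covers them. Here we review the work on which our statement and proof draw.

**Coherence Pursuit and Innovation Search:** Coherence Pursuit [2] scores a point by its inner products with the other points. Innovation Search [3] scores it by the value of an $\ell_1$ minimization problem. In [1], Lagrange multipliers are used to identify the quadratic version of that value with the inverse Leverage Score. The optimal direction is then estimated for inliers, and a feasible direction in $\mathcal U^\perp$ is constructed for outliers. We keep the plan of [1], which is to compare the two groups of scores using extreme eigenvalues. We remove the optimization problem.

**Leverage Statistics:** It is standard in randomized linear algebra that semidefinite bounds on a Gram matrix give bounds on Leverage Scores. See [5, Lemma 3], where this is attributed to [6]. Our Lemma 1 is a form of this fact.

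**Matrix Concentration:** The eigenvalue estimate in [1] is quoted from [2]. It is an instance of the matrix Bernstein inequality, whose usual proofs rest on the Golden–Thompson inequality [7], [8] or on Lieb's concavity theorem [9]. We follow the trace exponential method of Ahlswede and Winter [10], which Oliveira [11] also applied to rank-one sums. Our Lemma 6 is a case of the known matrix Chernoff bound [9], and its key step is the rank-one case of Golden–Thompson. The inequality $f''\le f'$ behind that step is a case of a classical bound on the Duhamel two-point function [12]. We claim no novelty for these inequalities. We observe that in rank one they follow in a few lines from the product rule, so none of them has to be quoted.

> **Algorithm 1: Asymmetric Normalized Coherence Pursuit [1]**
>
> **Input.** The matrix $D$, with unit columns, and the dimension $r$.
>
> **1.** Compute $x(i)=1/\|v_i\|^2$ for every column.
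>
> **2.** Select columns in decreasing order of $x(i)$ until their span has dimension $r$.
>
> **Output.** The span of the selected columns.

## III. Robust PCA with Leverage and the Semidefinite Order

The results of this section are deterministic. All proofs are in Section VI.

### A. Explaining Leverage Score Using the Semidefinite Order

The score $x(i)$ is the largest multiple of $d_id_i^T$ that fits under $H$.

**Lemma 1.** *For every real $t$, we have $x(i)\ge t$ if and only if $t\,d_id_i^T\preceq H$.*

In terms of quadratic forms, Lemma 1 says that $x(i)=\min\{\|D^Tc\|^2: c^Td_i=1\}$. This is the equivalence of Innovation Values and Leverage Scores [1, Lemma 1], for data of any rank. We will not need this form.

### B. Separating Inliers from Outliers

**Lemma 2.** *Suppose that $\beta\ge\gamma>0$ and*
$$
\alpha P\preceq H\preceq\beta P+\gamma Q. \tag{1}
$$
*Then every inlier has $x(i)\ge\alpha$. Every outlier has $x(i)<\alpha$, provided that*
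$$
\frac{\alpha}{\gamma}+(\psi-1)\frac{\alpha}{\beta}>\psi. \tag{2}
$$

The second term in (2) comes from the component of an outlier inside $\mathcal U$. A test direction in $\mathcal U^\perp$, as used in [1], misses this component and leads to the stronger requirement $\alpha>\psi\gamma$.

## IV. Theoretical Studies

Our goal is the separation property
$$
\min_{i>n_o}x(i)>\max_{i\le n_o}x(i). \tag{3}
$$
If (3) holds and the inliers span $\mathcal U$, then Algorithm 1 stops before it reaches an outlier and returns $\mathcal U$.

Fix $0<\delta<1$ and define
$$
\epsilon(n,N)=\max\left(\frac43\log\frac{2N}{\delta},\ \sqrt{4\frac nN\log\frac{2N}{\delta}}\right),
$$
$$
\nu=\frac{n_i}{r},\qquad \mu=\frac{n_o}{M_1},\qquad \epsilon_A=\epsilon(n_i,r),\qquad \epsilon_B=\epsilon(n_o,M_1),\qquad L=\log\frac{2M_1}{\delta}.
$$

**Proof Strategy:** The expectation of $H$ is $(\nu+\mu)P+\mu Q$. By adding the data points one at a time, we show that (1) holds with $\alpha$ and $\beta$ near $\nu+\mu$ and with $\gamma$ near $\mu$. It then remains to check the scalar inequality (2).

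### A. Uniformly Distributed Outliers

**Assumption 1.** *The columns of $D$ are independent. Each inlier is uniform on the unit sphere of $\mathcal U$, and each outlier is uniform on the unit sphere of $\mathbb R^{M_1}$.*

Consider the condition
$$
\nu-\epsilon_A>(\psi-1)\mu+2\epsilon_B+\kappa. \tag{4}
$$
Theorem 3 of [1] asserts that (4) with $\kappa=0$ gives (3) and exact recovery with probability at least $1-3\delta$. Since $\psi$ is random, we read such a statement as a bound on the probability that the condition holds and the conclusion fails.

The argument in [1] bounds the inlier scores from below by $\nu-\epsilon_A+\mu-\epsilon_B$. With its concentration lemma applied as stated, it bounds the outlier scores from above by $\psi(\mu+\epsilon_B)$. It therefore proves the assertion with $\kappa=(\psi-1)\epsilon_B$. The following theorem is stronger.

**Theorem 3.** *Under Assumption 1, let*
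$$
\kappa=\begin{cases}0,&\text{if }\psi\le\frac54\text{ or }\mu\ge16L,\\[2pt] \left(\psi-\frac54\right)\epsilon_B,&\text{otherwise.}\end{cases}
$$
*With probability at least $1-2\delta$, condition (4) implies that (3) holds and that Algorithm 1 returns $\mathcal U$.*

In particular, the printed theorem holds for every $\psi$ once $n_o\ge16M_1L$. The proof uses only independence, unit norms, and second moments, so it applies equally to other isotropic distributions on the two spheres.

When $r/M_1$ is small, $\psi$ is typically near one unless the outliers are very numerous. The two cases with $\kappa=0$ then cover all sample sizes.

**Corollary 4.** *Suppose that Assumption 1 holds and $M_1\ge9r+30L$. For all $n_i$ and $n_o$, with probability at least $1-3\delta$, condition (4) with $\kappa=0$ implies (3) and exact recovery.*

### B. An Outlier Close to the Inlier Subspace

The next result shows that the printed theorem cannot be proved without some correction. It plays no part in the proof of Theorem 3.

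**Theorem 5.** *Let $r=3$, fix a sufficiently large $M_1$, and put $n_o=2M_1$, $n_i=n$ and $\delta=2M_1e^{-n/48}$. Under Assumption 1, let $p_n$ be the probability that (4) holds with $\kappa=0$ while an outlier has a strictly larger score $x(i)$ than every other column. Then $p_n/\delta\to\infty$ as $n\to\infty$.*

On this event both (3) and exact recovery fail. For large $n$ its probability exceeds $3\delta$, and conditioning on (4) can only increase it. The example needs an extremely small $\delta$, so it does not affect the practical conclusions of [1]. We do not claim that the correction in Theorem 3 is the smallest possible.

## V. Conclusion

Exact recovery by Leverage Scores follows from one semidefinite bound on $DD^T$, and that bound follows from one-variable calculus. The resulting proof needs neither Innovation Search nor a general matrix concentration theorem. It gives a valid form of the guarantee of [1] for all parameter values, and it gives the printed form for numerous outliers and for large ambient dimension.

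## References

[1] M. Rahmani and P. Li. Closed-form, provable, and robust PCA via leverage statistics and innovation search. arXiv:2106.12190, 2021.

[2] M. Rahmani and G. K. Atia. Coherence pursuit: Fast, simple, and robust principal component analysis. *IEEE Trans. Signal Process.* 65, 2017.

[3] M. Rahmani and P. Li. Outlier detection and robust PCA using a convex measure of innovation. *NeurIPS*, 2019.

[4] G. Lerman and T. Maunu. An overview of robust subspace recovery. *Proc. IEEE* 106, 2018.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099, 2014.

[6] M. Li, G. L. Miller, and R. Peng. Iterative row sampling. *FOCS*, 2013.

[7] S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.* 137, 1965.

[8] C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.* 6, 1965.

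[9] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[10] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.

[11] R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821, 2010.

[12] F. J. Dyson, E. H. Lieb, and B. Simon. Phase transitions in quantum spin systems with isotropic and nonisotropic interactions. *J. Stat. Phys.* 18, 1978.

## VI. Proofs

Theorem 3 needs one probabilistic lemma. Subsections A to D contain the whole proof of the theorem, including this lemma.

**Lemma 6.** *Let $g_1,\dots,g_n$ be independent random unit vectors in $\mathbb R^N$ with $\mathbb E\,g_jg_j^T=I/N$. Put $\rho=n/N$ and $\epsilon=\epsilon(n,N)$. With probability at least $1-\delta$, all eigenvalues of $S=\sum_jg_jg_j^T$ lie in $[\rho-\frac34\epsilon,\ \rho+\epsilon]$.*

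### A. Proof of Lemma 1

Since $d_i=U'\Sigma v_i$ and $VV^T=I$,
$$
H-t\,d_id_i^T=U'\Sigma\,(I-t\,v_iv_i^T)\,\Sigma U'^T.
$$
The matrix $U'\Sigma$ has full column rank. Hence the left side is positive semidefinite exactly when $t\|v_i\|^2\le1$. ∎

### B. Proof of Lemma 2

An inlier satisfies $d_id_i^T\preceq P$, so Lemma 1 gives $x(i)\ge\alpha$ when $\alpha>0$. For $\alpha\le0$ this is trivial.

For an outlier, Lemma 1 gives $x(i)\,d_id_i^T\preceq G$, where $G=\beta P+\gamma Q$. Multiplying on both sides by $G^{-1/2}$ gives $x(i)\,d_i^TG^{-1}d_i\le1$. As $\|Qd_i\|^2\ge1/\psi$ and $\beta\ge\gamma$,
$$
\frac1{x(i)}\ \ge\ \frac{\|Qd_i\|^2}{\gamma}+\frac{1-\|Qd_i\|^2}{\beta}\ \ge\ \frac1\psi\left(\frac1\gamma+\frac{\psi-1}{\beta}\right).
$$
Under (2), $\alpha$ is positive and the right side exceeds $1/\alpha$. ∎

### C. Proof of Lemma 6

We first show that for a symmetric matrix $X$, a unit vector $g$ and a real number $\theta$,
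$$
\operatorname{tr}e^{X+\theta gg^T}\le\operatorname{tr}e^X+(e^\theta-1)\,g^Te^Xg. \tag{5}
$$
Adding $cI$ to $X$ multiplies both sides by $e^c$. We may therefore assume that $Y=X+tgg^T\succeq0$ for $|t|\le|\theta|$. The numbers $m_k=g^TY^kg$ are then the moments of a probability distribution on the nonnegative eigenvalues of $Y$, so $m_jm_l\le m_{j+l}$ by Hölder's inequality. Differentiating in $t$ by the product rule, we obtain
$$
(\operatorname{tr}Y^k)'=k\,m_{k-1},\qquad m_k'=\sum_{j+l=k-1}m_jm_l\le k\,m_{k-1}.
$$
Divide by $k!$ and sum over $k\ge1$. For $f(t)=\operatorname{tr}e^Y$ this gives $f'=g^Te^Yg$ and $f''\le f'$. Hence $f'(t)\le e^tf'(0)$ for $t\ge0$, and the reverse inequality holds for $t\le0$. Integrating from $0$ to $\theta$ proves (5) for either sign of $\theta$.

For fixed $X$ we have $\mathbb E\,g_j^Te^Xg_j=N^{-1}\operatorname{tr}e^X$. Applying (5) to one vector at a time therefore gives
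$$
\mathbb E\operatorname{tr}e^{\theta(S-\rho I)}\le Ne^{-\theta\rho}\left(1+\frac{e^\theta-1}{N}\right)^n\le Ne^{\rho(e^\theta-1-\theta)}.
$$
Let $\ell=\log(2N/\delta)$ and $s=2\ell/\epsilon$. The definition of $\epsilon$ gives $s\le3/2$ and $\rho s^2\le\ell$. In this range $e^s-1-s\le s^2$ and $e^{-s}-1+s\le s^2/2$. Markov's inequality with $\theta=s$ and with $\theta=-s$ yields
$$
\mathbb P\big[\lambda_{\max}(S)>\rho+\epsilon\big]\le Ne^{\ell-2\ell}=\frac\delta2,\qquad
\mathbb P\big[\lambda_{\min}(S)<\rho-\tfrac34\epsilon\big]\le Ne^{\ell/2-3\ell/2}=\frac\delta2 .
$$
∎

### D. Proof of Theorem 3

Apply Lemma 6 to the inliers within $\mathcal U$ and to the outliers within $\mathbb R^{M_1}$. Both conclusions hold with probability at least $1-2\delta$. Since $H=AA^T+BB^T$ and $BB^T\succeq\lambda_{\min}(BB^T)P$, they give (1) with
$$
\alpha=\nu+\mu-\tfrac34(\epsilon_A+\epsilon_B),\qquad \beta=\nu+\mu+\epsilon_A+\epsilon_B,\qquad\gamma=\mu+\epsilon_B.
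$$
Now assume (4). Then $\nu>\epsilon_A$, so $AA^T$ is positive definite on $\mathcal U$ and the inliers span $\mathcal U$. Moreover,
$$
\alpha>\psi\mu+\tfrac54\epsilon_B+\kappa. \tag{6}
$$
By Lemma 2, it suffices to verify (2).

If $\mu<16L$, then $\kappa\ge(\psi-\frac54)\epsilon_B$. Thus (6) gives $\alpha>\psi\gamma$, which implies (2).

If $\mu\ge16L$, then $8L\le\epsilon_B\le\mu/2$. Condition (4) gives $\nu>16L\ge16\log(2r/\delta)$, so also $\epsilon_A\le\nu/2$. Hence $\alpha/\beta\ge1/3$ and $\mu/\gamma\ge2/3$. By (6) we have $\alpha>\gamma+(\psi-1)\mu$, and so
$$
\frac\alpha\gamma+(\psi-1)\frac\alpha\beta>1+\frac23(\psi-1)+\frac13(\psi-1)=\psi .
$$
∎

### E. Proof of Corollary 4

By Theorem 3, it suffices to show that $\mathbb P[\psi>5/4]\le\delta$ when $n_o<16M_1L$. Write an outlier as $b=z/\|z\|$ with $z$ standard Gaussian. Since $\|z\|$ is independent of $b$, we have $\mathbb E\big[\|Pz\|^2\mid b\big]=M_1\|Pb\|^2$. Jensen's inequality gives
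$$
\mathbb E\,e^{M_1\|Pb\|^2/3}\le\mathbb E\,e^{\|Pz\|^2/3}=3^{r/2}\le e^{3r/5}.
$$
The event $\psi>5/4$ means that $\|Pb_j\|^2>1/5$ for some $j$. By Markov's inequality and a union bound, its probability is at most
$$
n_o\,e^{3r/5-M_1/15}\le16M_1L\,e^{-2L}=8Le^{-L}\delta\le\delta .
$$
The last step holds because the hypothesis forces $M_1>30$, and hence $L>4$. ∎

### F. Proof of Theorem 5

Take $\mathcal U=\operatorname{span}(e_1,e_2,e_3)$, where the $e_k$ are the coordinate vectors. We construct an event on which the inliers slightly favor the direction $e_1$, while the data point closest to that direction is an outlier.

*The inliers.* The first coordinate $a(1)$ of an inlier $a$ is uniform on $[-1,1]$. Hence the set $K$ of unit vectors in $\mathcal U$ with $0.015\le|a(1)|\le0.995$ has probability $0.98$. Conditionally on $a\in K$, the second moment matrix of $a$ on $\mathcal U$ is $C=\operatorname{diag}(c,c',c')$, where
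$$
c=\frac{0.015^2+0.015\cdot0.995+0.995^2}{3}>\frac13>c'=\frac{1-c}2 .
$$
With $\eta=(1-0.995^2)(1/c'-1/c)>0$, every $a\in K$ satisfies
$$
a^TC^{-1}a\ge1/c+\eta. \tag{7}
$$
Fix $M_1>\max(4,25/\eta)$. Let $E_A$ be the event that all inliers lie in $K$ and that $\|AA^T/n-C\|_F^2\le2/n$, where the Frobenius norm is taken on $\mathcal U$. Given the first requirement, this squared norm has mean at most $1/n$. Therefore
$$
\mathbb P[E_A]\ge\tfrac12(0.98)^n\ge\tfrac12e^{-n/49}.
$$

*The outliers.* Let $w_1=\sqrt{1-25/n}\,e_1+(5/\sqrt n)\,e_4$. Let $w_2,\dots,w_{2M_1}$ consist of $M_1+3$ copies of $e_4$ and one copy of each of $e_5,\dots,e_{M_1}$. Let $E_B$ be the event that $\|b_j-w_j\|\le1/n$ for all $j$. Each of these caps has measure of order $n^{1-M_1}$, so $\mathbb P[E_B]\ge n^{-2M_1^2}$ for large $n$. By independence,
$$
\mathbb P[E_A\cap E_B]/\delta\to\infty .
$$
We now work on $E_A\cap E_B$. All limits below are uniform on this event.

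*The condition holds.* Here $\mu=2$, $L=n/48$ and $\nu=n/3=16L$, so $\nu-\epsilon_A\ge n/6$. Also $\psi=(1+o(1))\,n/25$, and $\epsilon_B=n/36$ for large $n$. The right side of (4) with $\kappa=0$ is thus $\big(\frac2{25}+\frac1{18}+o(1)\big)n$, which is eventually less than $n/6$.

*Recovery fails.* Put $W=n^{-1/2}P+Q$. Then
$$
WHW\to\operatorname{diag}(c,c',c',M_1+3,1,\dots,1).
$$
In particular, $H$ is invertible for large $n$, and
$$
\frac n{x(i)}=n\,d_i^TH^{-1}d_i=y_i^T(WHW)^{-1}y_i,\qquad y_i=\sqrt n\,Wd_i .
$$
For an inlier, $y_i=d_i$, so (7) gives $n/x(i)\ge1/c+\eta-o(1)$. For an outlier other than $b_1$, we have $\|y_i\|\to\infty$, so $n/x(i)\to\infty$. Finally, $y_1\to e_1+5e_4$, and therefore
$$
\frac n{x(1)}\to\frac1c+\frac{25}{M_1+3}<\frac1c+\eta .
$$
For large $n$, the outlier $b_1$ thus has a strictly larger score than every other column. ∎
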